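# A Short Proof of the Optimality Condition for Set Optimization based on Generalized Steiner Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Baier, Eichfelder and Gerlach introduced a directional derivative for maps with nonempty, convex and compact values in $\mathbb{R}^m$. Their main theorem is a necessary condition for minimal solutions with respect to the $\ell$-less, the $u$-less and the set less order relation. It applies along feasible directions in which the derivative exists, for a closed, pointed and convex ordering cone with nonempty interior.

We give a short, direct and self-contained proof of this theorem. A nearest point yields one good dual direction for each step size, and one chain of inequalities passes to the limit. The proof needs no vectorization theorem, no characterization of the derivative and no Lipschitz estimate. An example with triangles shows that the uniform convergence in the definition of the derivative cannot in general be weakened to pointwise convergence.

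**Key Words:** Set optimization, Set relation, Support function, Directional derivative, Optimality condition, Steiner point

**Mathematics subject classifications (MSC 2020):** 49J53, 49K99, 90C46

## 1 Introduction.

The objective of a set optimization problem assigns a whole set to each feasible point; see [1] for the theory and its applications. In the set approach these sets are compared by a preorder, usually the $\ell$-less, the $u$-less or the set less order relation [2, 3].

First-order conditions for such problems require a derivative of a set-valued map. Kuroiwa [4] obtains one by embedding convex sets into a normed space. Jahn [5] and Dempe and Pilecka [6] use set differences, and Ha [7] uses a Hausdorff-type distance. An overview is given in [8].

Jahn's derivative is built from supporting points, which have to be unique. Baier, Eichfelder and Gerlach [9] removed this restriction by selecting the Steiner point of each supporting face. Their main result is the necessary optimality condition [9, Theorem 4.14]. Its proof is by contradiction. It uses a characterization of minimal solutions that rests on Jahn's vectorization theorem [10], a characterization of differentiability, and a Lipschitz property of the derivative of the support function.

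We prove the theorem without these three auxiliary results. From [5, 9] we keep the scalarization by support functions, and from [9] the use of uniform convergence on a compact set of directions. The saving comes from two observations. First, the conclusion asks for only one dual direction, so it is enough to find one direction per step size. Second, uniform convergence already gives all the continuity that is needed.

Section 2 collects the definitions, and Section 3 contains the only lemma. In Section 4 we prove the theorem, give the example, and compare the argument with that of [9].

## 2 Notation and basic results.

We keep the notation of [9]. Thus $\mathcal{C}(\mathbb{R}^m)$ is the family of nonempty, convex and compact subsets of $\mathbb{R}^m$, and $S_{m-1}$ is the Euclidean unit sphere. Sums and differences of sets are taken elementwise.

**Assumption 1.** *The ordering cone $C\subset\mathbb{R}^m$ is closed, convex, pointed and different from $\{0\}$, and it has nonempty interior.*

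With the dual cone $C^*:=\{l\in\mathbb{R}^m\mid l^\top c\ge 0\text{ for all }c\in C\}$, put

$$\mathcal{T}_u:=C^*\cap S_{m-1},\qquad \mathcal{T}_\ell:=-\mathcal{T}_u,\qquad \mathcal{T}_s:=\mathcal{T}_u\cup\mathcal{T}_\ell .$$

These sets are compact, and they are nonempty because $C\neq\mathbb{R}^m$. As $C$ has interior points, $\mathcal{T}_u$ and $\mathcal{T}_\ell$ are disjoint. Hence the function $\operatorname{sign}$, defined as $1$ on $\mathcal{T}_u$ and as $-1$ on $\mathcal{T}_\ell$, is continuous on $\mathcal{T}_s$.

The set relations are given by

$$A\preceq_\ell B\;:\Leftrightarrow\; B\subset A+C,\qquad\quad A\preceq_u B\;:\Leftrightarrow\; A\subset B-C,$$

and $A\preceq_s B$ means that both hold.

A set $A\in\mathcal{C}(\mathbb{R}^m)$ has the continuous support function $\delta^*(l,A):=\max_{a\in A}l^\top a$ and the supporting faces $Y(l,A):=\{a\in A\mid l^\top a=\delta^*(l,A)\}$. The Steiner point $\operatorname{St}(K)$ of $K\in\mathcal{C}(\mathbb{R}^m)$ is the average, over all $v$ in the unit ball, of the point of least norm in $Y(v,K)$. As an average of points of the convex compact set $K$, it lies in $K$. For $K=Y(l,A)$ this gives

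$$l^\top \operatorname{St}(Y(l,A))=\delta^*(l,A). \tag{1}$$

## 3 Nearest points as a tool in set optimization

The following lemma provides a dual direction whenever $A$ is not a strict improvement of $B$. It is a weak consequence of the vectorization theorem in [10]. We prove it directly by the classical nearest point argument for separation (cf. [11, Chap. III]).

**Lemma 3.1.** *Suppose that Assumption 1 holds. Let $\diamond\in\{\ell,u,s\}$ and $A,B\in\mathcal{C}(\mathbb{R}^m)$. If $A\not\preceq_\diamond B$ or $B\preceq_\diamond A$, then there is $l\in\mathcal{T}_\diamond$ with*

$$\operatorname{sign}(l)\,\big(\delta^*(l,A)-\delta^*(l,B)\big)\ge 0 .$$

*Proof.* Let $\diamond=u$. If $B\subset A-C$, then every $l\in\mathcal{T}_u$ will do. Otherwise the hypothesis gives a point $a\in A$ outside the closed convex set $B-C$. Let $p$ be the point of $B-C$ nearest to $a$, and put $l:=(a-p)/\|a-p\|_2$. For $y\in B-C$, the function $t\mapsto\|a-p-t(y-p)\|_2^2$ on $[0,1]$ is minimal at $t=0$, so $l^\top(y-p)\le0$. Therefore

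$$l^\top(b-c)\le l^\top p\le l^\top a\le\delta^*(l,A)\qquad\text{for all } b\in B,\ c\in C .$$

Replacing $c$ by $tc$ with $t\to\infty$ shows $l\in C^*$, and taking $c=0$ shows $\delta^*(l,B)\le\delta^*(l,A)$.

The case $\diamond=\ell$ is the case just proved with $(B,A,-C)$ in place of $(A,B,C)$. For $\diamond=s$, the hypothesis implies the same hypothesis for $\ell$ or for $u$, and $\mathcal{T}_s=\mathcal{T}_\ell\cup\mathcal{T}_u$. $\square$

## 4 Optimality conditions for set optimization

**Assumption 2.** *In addition to Assumption 1, $S$ is a nonempty subset of an open set $\hat S\subset\mathbb{R}^n$, and the map $F\colon\hat S\rightrightarrows\mathbb{R}^m$ takes its values in $\mathcal{C}(\mathbb{R}^m)$.*

We consider the problem

$$\min_{x\in S}F(x). \tag{SOP}$$

A *minimal solution* w.r.t. $\preceq_\diamond$ is a point $\bar x\in S$ such that every $x\in S$ satisfies

$$F(x)\not\preceq_\diamond F(\bar x)\quad\text{or}\quad F(\bar x)\preceq_\diamond F(x).$$

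This is exactly the hypothesis of Lemma 3.1 for $A=F(x)$ and $B=F(\bar x)$.

### 4.1 The directional derivative and the necessary condition

The generalized Steiner sets of [9] are the bounded functions $\mathcal{T}_\diamond\to\mathbb{R}^m$, with pointwise operations and the supremum norm. A set $A$ is represented by the function $l\mapsto\operatorname{St}(Y(l,A))$. Written out, [9, Definition 4.9] therefore reads as follows.

**Definition 4.1.** The map $F$ is *$\mathcal{GS}_\diamond$-directionally differentiable* at $x\in\hat S$ in direction $d\in\mathbb{R}^n$ if there is a bounded function $D\colon\mathcal{T}_\diamond\to\mathbb{R}^m$ with

$$\lim_{\lambda\to0^+}\ \sup_{l\in\mathcal{T}_\diamond}\left\|\frac{\operatorname{St}(Y(l,F(x+\lambda d)))-\operatorname{St}(Y(l,F(x)))}{\lambda}-D(l)\right\|_2=0. \tag{2}$$

One then writes $DF^{\mathcal{GS}}_\diamond(x;d):=D$.

We state the main result for one direction $d$ at a time.

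**Theorem 4.2.** *Suppose that Assumption 2 holds, let $\diamond\in\{\ell,u,s\}$, and let $\bar x$ be a minimal solution of (SOP) w.r.t. $\preceq_\diamond$. Let $d\in\mathbb{R}^n$ satisfy $\bar x+\lambda_kd\in S$ for some sequence of positive numbers $\lambda_k\to0$. If $F$ is $\mathcal{GS}_\diamond$-directionally differentiable at $\bar x$ in direction $d$, then there is $\bar l\in\mathcal{T}_\diamond$ with*

$$\operatorname{sign}(\bar l)\;\bar l^{\,\top}\big(DF^{\mathcal{GS}}_\diamond(\bar x;d)(\bar l)\big)\ge0. \tag{3}$$

*Proof.* For $l\in\mathcal{T}_\diamond$ put

$$q_k(l):=\operatorname{sign}(l)\,\frac{\delta^*(l,F(\bar x+\lambda_kd))-\delta^*(l,F(\bar x))}{\lambda_k},\qquad q(l):=\operatorname{sign}(l)\,l^\top \big(DF^{\mathcal{GS}}_\diamond(\bar x;d)(l)\big).$$

By (1), $q_k(l)-q(l)$ is the inner product of the unit vector $\operatorname{sign}(l)\,l$ with the vector inside the norm in (2), taken at $x=\bar x$ and $\lambda=\lambda_k$. Hence

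$$\varepsilon_k:=\sup_{l\in\mathcal{T}_\diamond}|q_k(l)-q(l)|\to0 .$$

As a uniform limit of continuous functions, $q$ is continuous, so it has a maximizer $\bar l$ on the compact set $\mathcal{T}_\diamond$. Since $\bar x$ is minimal, Lemma 3.1 gives $l_k\in\mathcal{T}_\diamond$ with $q_k(l_k)\ge0$. Thus

$$q(\bar l)\ \ge\ q(l_k)\ \ge\ q_k(l_k)-\varepsilon_k\ \ge\ -\varepsilon_k ,$$

and $k\to\infty$ gives (3). $\square$

Taking $d=x-\bar x$ and $\lambda_k=\bar\lambda/k$ yields the main theorem of [9].

**Corollary 4.3** ([9, Theorem 4.14]). *Suppose that Assumption 2 holds, let $\diamond\in\{\ell,u,s\}$, and let $\bar x$ be a minimal solution of (SOP) w.r.t. $\preceq_\diamond$. Assume that there is $\bar\lambda>0$ with $\bar x+\lambda(x-\bar x)\in S$ for all $x\in S$ and $\lambda\in[0,\bar\lambda]$, and that $DF^{\mathcal{GS}}_\diamond(\bar x;x-\bar x)$ exists for all $x\in S$. Then for every $x\in S$ there is $l\in\mathcal{T}_\diamond$ with*

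$$\operatorname{sign}(l)\,l^\top\big(DF^{\mathcal{GS}}_\diamond(\bar x;x-\bar x)(l)\big)\ge0 .$$

In [9] the feasibility hypothesis is misprinted as $\bar x+\bar\lambda(x-\bar x)\in S$. The proof there uses it in the form stated here.

*Remark 1.* Steiner points enter the proof only through (1). Theorem 4.2 therefore remains true if $\operatorname{St}(Y(l,A))$ in Definition 4.1 is replaced by any other selection from $Y(l,A)$.

The supremum in (2), in contrast, cannot be dropped.

**Example 4.4.** Let $\hat S=\mathbb{R}$, $S=[0,1]$, $C=\mathbb{R}^2_+$, $\diamond=\ell$, and let $F(x)$ be the convex hull of the three points

$$(-x,2)^\top,\qquad(0,4)^\top,\qquad(x^2,-x)^\top .$$

Then $F(0)=\{0\}\times[0,4]$. For $x\in(0,1]$, the inner products of $w:=(3,2x)^\top\in C^*$ with the three points are $x$, $8x$ and $x^2$. So $w^\top y>0$ on $F(x)+C$, and this set misses the point $0\in F(0)$. Hence $F(x)\not\preceq_\ell F(0)$, and $\bar x=0$ is a minimal solution.

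For $d=1$ the difference quotients in (2) have a bounded pointwise limit $D$:

- For $l=(-1,0)^\top$, the face $Y(l,F(0))$ is the whole segment, whose Steiner point is its midpoint $(0,2)^\top$. For $\lambda>0$ we have $Y(l,F(\lambda))=\{(-\lambda,2)^\top\}$. Thus $D(l)=(-1,0)^\top$.
- Every other $l\in\mathcal{T}_\ell$ has second component $l_2<0$. Then $Y(l,F(\lambda))=\{(\lambda^2,-\lambda)^\top\}$ for all sufficiently small $\lambda\ge0$, depending on $l$. Thus $D(l)=(0,-1)^\top$.

The function $q(l)=\operatorname{sign}(l)\,l^\top D(l)$ equals $-1$ in the first case and $l_2$ in the second. It is negative on all of $\mathcal{T}_\ell$, so the analogue of (3) for pointwise limits fails. Note also that $q$ is discontinuous at $(-1,0)^\top$.

### 4.2 Relation to the proof of Baier, Eichfelder and Gerlach

We compare with the proof in the preprint [9], which is the only earlier proof of Corollary 4.3 known to us. Its precursor [5, Theorem 5.2] assumes unique supporting points, and it is pointed out in [9, Subsection 4.3] that the proof of that result needs uniform convergence as well.

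The functions $q_k$ and $q$, the estimate of their difference and the maximization of $q$ all appear in [9]. Treating convex sets as continuous functions by means of their support functions goes back to Hörmander [12]. Our contribution is to remove the remaining parts of the argument.

(a) *The characterization of minimal solutions.* The proof in [9] uses its Lemma 4.1. That lemma follows from the description of the three set relations in [9, Lemma 3.11], which is quoted from [10]. Here this chain is replaced by Lemma 3.1, whose proof is included.

(b) *The characterization of the derivative.* Theorem 4.11 and identity (32) of [9] are not needed, because we work with (2) directly.

(c) *The Lipschitz argument.* In [9] the maximum of $q$ exists because Lipschitz continuity of $q$ is inferred from that of the support function. This inference needs further justification. In Example 4.4 the function $(l,x)\mapsto\delta^*(l,F(x))$ is a maximum of three polynomials, hence Lipschitz on $\mathcal{T}_\ell\times S$, and yet $q$ is discontinuous. The theorem is not affected, since under (2) the continuity of $q$ follows at once from uniform convergence.

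(d) *The argument by contradiction.* In [9] a negative maximum $\kappa$ of $q$ is turned into a dominating feasible point by choosing the tolerance $-\kappa/2$. Here the maximizer of $q$ is seen to satisfy (3) in one line.
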